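# Stationary Points and Orders of Exact Penalties for Definable and Polynomial Multiobjective Optimization Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalence between calmness and exact penalization for multiobjective optimization problems with equilibrium constraints is strengthened for data definable in an o-minimal structure, for example semialgebraic data. Calmness at one local weak efficient solution, with no constraint qualification, is shown to exclude nearby infeasible stationary points of the max-scalarized penalty function for all large penalty parameters. It also yields a Kurdyka–Łojasiewicz inequality that is uniform in these parameters. The nearby stationary points of the vector penalty problem are then exactly the local weak efficient solutions of the original problem, provided that the objective value avoids a set of dimension at most $p-2$, where $p$ is the number of objectives. This dimension is sharp. For polynomial constraints of degree at most $d\ge2$ in $n$ variables, calmness holds automatically with an order $1/D$, where $D\le 2^{n-1}d^n$ does not depend on the number of constraints. No order above $d^{-n}$ is valid in general.

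## 1. Introduction

The object of this paper is the multiobjective optimization problem with equilibrium constraints

$$
\text{(MOPEC)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\in-\mathbb R^r_+,\quad h(x)=0,\quad 0\in q(x)+Q(x),\quad x\in\Theta .
$$

Here $f:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz, and $g,h,q$ are continuously differentiable with values in $\mathbb R^r,\mathbb R^s,\mathbb R^m$. The set $\Theta$ and the graph of $Q:\mathbb R^n\rightrightarrows\mathbb R^m$ are closed, and the feasible set $S$ is nonempty.

A point $\hat x\in S$ is a *local weak efficient solution* if no nearby $x\in S$ has $f(x)-f(\hat x)\in-\operatorname{int}\mathbb R^p_+$. It is a *local efficient solution* if the same holds with $-\mathbb R^p_+\setminus\{0\}$. We call it *strict* if no nearby $x\in S\setminus\{\hat x\}$ has $f(x)-f(\hat x)\in-\mathbb R^p_+$.

Put $e=(1,\dots,1)$ and, using the sum norm,

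$$
T(x)=\|g_+(x)\|_1+\|h(x)\|_1+\operatorname{dist}_1\big((x,-q(x)),\operatorname{gph}Q\big).
$$

For an order $\sigma>0$, write $R=T^\sigma$. The penalty problem with parameter $\rho>0$ is

$$
\text{(MPP)}_\rho\qquad \min f(x)+\rho R(x)e\quad\text{s.t.}\quad x\in\Theta .
$$

Exact penalties and Mordukhovich (M-) stationarity for equilibrium constraints have a large literature; see [1–3], and [4] for refinements of M-stationarity. In scalar optimization, the link between calmness and exact penalization goes back to Clarke [5] and Burke [6]. Huang and Yang [7] carried it over to several objectives. For (MOPEC), Zhu and Li [8, Theorems 13 and 15] proved that a local solution $\hat x$ remains a local solution of $\text{(MPP)}_\rho$ for large $\rho$ if and only if the problem is calm with order $\sigma$ at $\hat x$. They also proved that calmness with order 1 implies M-stationarity.

This equivalence concerns only the point $\hat x$. It leaves open whether the penalty problem has infeasible local solutions or stationary points arbitrarily close to $\hat x$, and stationary points are what numerical methods compute. The standard results that exclude such points assume a Mangasarian–Fromovitz type condition [9] or a uniform rate of descent of the penalty term [10, 11]. Likewise, boundedness of the multiplier estimates of penalty-type methods is derived from constraint qualifications such as quasinormality [12]. These hypotheses imply an error bound and are stronger than calmness.

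The equivalence also does not say which orders can be used. For subanalytic data some order works [1]. For polynomial data, explicit orders follow from effective error bounds. The exponents of Li, Mordukhovich, and Pham [13] grow exponentially with the number of inequalities. Basu and Mohammad-Nezhad [14] removed this dependence, with an exponent $d^{O(n^2)}$. Kollár [15] obtained $\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$, but only at an isolated feasible point.

We improve the theorems of [8] in both respects.

- For polynomial constraints of degree at most $d\ge2$, calmness is automatic with order $1/D(n,d)$, where
$$
D(n,d)=\max_{1\le k\le n}\binom{n-1}{k-1}d^k(d-1)^{n-k}\le\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n \tag{1}
$$
(Theorem 9). This order is optimal for $n\le2$. In general we prove optimality only up to a factor depending on $n$.
- For definable data, calmness at $\hat x$ alone excludes nearby infeasible stationary points of the max-scalarized penalty function and gives a uniform Kurdyka–Łojasiewicz inequality (Theorem 14). Any lower bound on $\rho$ above the exactness threshold suffices.
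- For definable data, and outside a set of objective values of dimension at most $p-2$, calmness makes the nearby stationary points of $\text{(MPP)}_\rho$ coincide with the local weak efficient solutions of (MOPEC) (Theorem 15). For order 1 it also bounds the nearby multipliers (Theorem 17).

Neither definability nor the exceptional set can be dropped (Example 16).

Differentiating along definable curves is a standard technique, which we take from [16–19]. In particular, the proof of Theorem 14(c) follows Kurdyka's argument [16]. Minimizing over cubes and counting critical points is the method of [15], and related degree counts and deformations appear in [20, 21]. The additional step here is a choice of box that handles nonisolated feasible points.

Section 2 collects the tools. Section 3 contains the main results. Section 4 specializes them to complementarity constraints and to weak vector variational inequality constraints.

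## 2. Notations and Preliminaries

The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the Euclidean norm, and $\operatorname{dist}(x,\emptyset)=+\infty$. We write $\iota_C$ for the indicator function of $C$, $\Lambda$ for the unit simplex of $\mathbb R^p$, and $\xi(y)=\max_i y_i$. The limiting subdifferential, normal cone, and coderivative are $\partial$, $N$, and $D^*$. The Clarke subdifferential and normal cone are $\partial_C\supset\partial$ and $N_C\supset N$; see [5, 22].

**Definition 1** (see [8]). (MOPEC) is *calm with order $\sigma$* at a local weak efficient solution $\hat x$ if there is $M>0$ such that

$$
\xi(f(x)-f(\hat x))+M\|(u,v,y,z)\|_1^\sigma\ge0
$$

for all small $(u,v,y,z)$ and all $x\in\Theta$ near $\hat x$ with $g(x)+u\in-\mathbb R^r_+$, $h(x)+v=0$, and $z\in q(x)+Q(x+y)$.

For $x\in S$, define the *exactness threshold*

$$
\kappa(x)=\inf\{\rho>0:\ \xi(f(x')-f(x))+\rho R(x')\ge0\ \text{ for all }x'\in\Theta\text{ near }x\}\in[0,+\infty].
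$$

Thus $x$ is a local weak efficient solution of $\text{(MPP)}_\rho$ for $\rho>\kappa(x)$, and it is not one for $\rho<\kappa(x)$.

**Proposition 2** (see [8, Theorem 13, Lemma 14, and the proof of Theorem 15]).

(i) *(MOPEC) is calm with order $\sigma$ at a local weak efficient solution $\hat x$ if and only if $\kappa(\hat x)<\infty$.*

(ii) *If $\sigma=1$, every local weak efficient solution $x$ of $\text{(MPP)}_\rho$ satisfies, for some $\lambda\in\Lambda$,*

$$
0\in\partial\langle\lambda,f\rangle(x)+\rho\,\partial T(x)+N(\Theta,x). \tag{2}
$$

(iii) *If $x\in S$ satisfies (2), then $x$ is M-stationary: there are $\beta\in\mathbb R^r_+$ with $\langle\beta,g(x)\rangle=0$, $\gamma\in\mathbb R^s$, and $x^*\in D^*Q(x,-q(x))(y^*)$ such that*

$$
0\in\partial\langle\lambda,f\rangle(x)+\nabla g(x)^*\beta+\nabla h(x)^*\gamma+x^*+\nabla q(x)^*y^*+N(\Theta,x).
$$

The multipliers in (iii) satisfy $\|(\beta,\gamma,x^*,y^*)\|_\infty\le\rho$, since they are $\rho$ times subgradients of functions that are 1-Lipschitz for the sum norm.

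*Definable* means definable in a fixed o-minimal structure on the real field [23, 24]. Semialgebraic sets and globally subanalytic sets are examples. By [25], the structure can be enlarged to contain the exponential function, so we assume that $t\mapsto t^\sigma$ is definable. We call (MOPEC) definable if $f,g,h,q,\Theta$, and $\operatorname{gph}Q$ are. Sets described by first-order formulas in definable data are definable, so this property passes to $R$, $S$, and $\kappa$. A set of negative dimension is empty.

**Proposition 3** (see [23, 24]).

(i) *A definable function on $(0,1)$ is $C^1$ and monotone on some interval $(0,\eta)$.*

(ii) *A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set.*

(iii) *Given finitely many definable sets and functions, $\mathbb R^n$ has a finite partition into connected definable $C^1$ manifolds, compatible with the sets, on which the functions are $C^1$.*

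(iv) *Definable maps with finite fibers preserve dimension. A definable subset of $\mathbb R^k$ with empty interior has dimension less than $k$.*

(v) *Let $\theta:Y\to\mathbb R^k$ be continuous and definable, and let $W\subset Y$ be definable. Then $\mathbb R^k$ has a finite definable partition such that, for each member $C$, some homeomorphism $\theta^{-1}(C)\to C\times F$ with first component $\theta$ maps $W\cap\theta^{-1}(C)$ onto a set $C\times F_0$.*

For a bounded definable curve $\gamma$, part (i) gives

$$
\|\gamma'\|\text{ is integrable near }0,\qquad t\gamma'(t)\to0\quad(t\downarrow0). \tag{3}
$$

Indeed, each coordinate $\gamma_i$ is monotone and bounded. Moreover, $t\gamma_i'(t)$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $\gamma_i$ unbounded.

If $\varphi$ is $C^1$ on a manifold $X$, its gradient along $X$ is denoted by $\nabla_X\varphi$.

**Proposition 4** (see [17]). *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable. Its domain has a finite partition into definable $C^1$ manifolds $X$ on which $\varphi$ is $C^1$ and such that, for $x\in X$, every element of $\partial_C\varphi(x)$ has orthogonal projection $\nabla_X\varphi(x)$ on the tangent space of $X$ at $x$.*

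This property persists when the partition is refined.

**Proposition 5** (multihomogeneous Bézout bound; see [26]). *Consider $a+b$ polynomial equations in $(y,z)\in\mathbb C^a\times\mathbb C^b$, the $i$th having degree at most $d_i$ in $y$ and at most $d_i'$ in $z$. The number of isolated solutions is at most the coefficient of $\alpha^a\beta^b$ in $\prod_i(d_i\alpha+d_i'\beta)$.*

We close this section with a standard consequence of Proposition 3(v). For $W\subset\mathbb R^k\times\mathbb R^l$, put $W_a=\{z:(a,z)\in W\}$.

**Lemma 6.** *If $W$ is definable, there is a definable $A\subset\mathbb R^k$ with $\dim A<k$ such that $(\operatorname{cl}W)_a=\operatorname{cl}(W_a)$ for all $a\notin A$.*

*Proof.* Apply Proposition 3(v) to the projection $\operatorname{cl}W\to\mathbb R^k$, and let $A$ be the union of the sets $C\setminus\operatorname{int}C$. Let $a\in\operatorname{int}C$ and $(a,z)\in\operatorname{cl}W$. Then $(a,z)$ is a limit of points of $W$ lying over $C$, so its $F$-coordinate belongs to the closure of $F_0$. Hence $z\in\operatorname{cl}(W_a)$. The other inclusion is clear. □

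## 3. Calmness Order, Exact Penalization of Stationary Points, and Multiplier Bounds for (MOPEC)

We first show that calmness is automatic, with an explicit order, for polynomial constraints. We then strengthen the equivalence in Proposition 2(i) for definable problems, and finally turn to multipliers.

**Definition 7.** The constraints of (MOPEC) are *polynomial of degree at most $d$* if $g,h,q$ are polynomial maps and the following conditions hold.

- The components of $g$ and $h$ have degree at most $d$.
- $\Theta$ is a finite union of sets, each given by finitely many polynomial inequalities $P(x)\le0$ of degree at most $d$.
- $\operatorname{gph}Q$ is a finite union of sets, each given by finitely many polynomial inequalities $P(x,y)\le0$ for which $P(x,-q(x))$ has degree at most $d$.

The last condition holds, for example, if $\operatorname{gph}Q$ is a finite union of polyhedra and $\deg q\le d$.

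**Lemma 8.** *Let $P_1,\dots,P_\ell$ be real polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge2$. Put $\Psi=\max_jP_j$, $Z=\{\Psi\le0\}$, and $D=D(n,d)$. For every compact set $\Omega$ there is $C>0$ such that*

$$
\min\{1,\operatorname{dist}(x,Z)\}^{D}\le C\max\{\Psi(x),0\}\qquad(x\in\Omega).
$$

*Proof.* We show that the minimum of $\Psi$ over any box satisfies one of finitely many polynomial equations of controlled degree. We then choose a suitable box around $x$.

*Step 1: the equations.* Consider pairs $I\subset\{1,\dots,n\}$, $J\subset\{1,\dots,\ell\}$ such that $\mu=n-|I|$ and $k=|J|$ satisfy $1\le k\le\mu+1$. For $(b,c)\in\mathbb C^\ell\times\mathbb C^n$, put $\tilde P_j(x)=P_j(x)+b_j+c^Tx$. Let $V$ be the set of $(x,v,\omega)\in\mathbb C^n\times\mathbb C\times\mathbb C^J$ with

$$
\sum_{j\in J}\omega_j=1,\qquad \tilde P_j(x)=v\quad(j\in J),\qquad \sum_{j\in J}\omega_j\frac{\partial\tilde P_j}{\partial x_i}(x)=0\quad(i\notin I). \tag{4}
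$$

If $(b,c)$ is also regarded as unknown, these equations express $c_i$ for $i\notin I$, and then $b_j$ for $j\in J$, as polynomials in the other variables. The total solution set is therefore isomorphic to an affine space of dimension $n+\ell+|I|$. By the theorem on the dimension of fibers, $\dim V\le|I|$ for all $(b,c)$ outside a proper algebraic subset. Choose real parameters $(b^\nu,c^\nu)\to0$ with this property for all pairs $(I,J)$.

Fix $\nu,I,J$. Let $Y\subset\mathbb C^{|I|+1}$ be the Zariski closure of the image of $V$ under $(x,v,\omega)\mapsto(x_I,v)$. Write

$$
Y=\{\Delta^\nu_{I,J}=0\}\cup Y^\nu_{I,J},
$$

where $\Delta^\nu_{I,J}$ is a nonzero square-free polynomial, possibly constant, and $\dim Y^\nu_{I,J}<|I|$.

Outside an algebraic subset of dimension less than $|I|$, every point of $Y$ has a nonempty finite fiber in $V$. A generic line misses this subset and $Y^\nu_{I,J}$, and it meets $Y$ in $\deg\Delta^\nu_{I,J}$ points. Substitute a parametrization of this line into (4) and eliminate one $\omega_j$. The resulting system has finitely many solutions, and at least $\deg\Delta^\nu_{I,J}$ of them.

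Its unknowns form two groups: the line parameter together with $(x_i)_{i\notin I}$, and the remaining $k-1$ weights. It has $k$ equations of bidegree at most $(d,0)$ and $\mu$ equations of bidegree at most $(d-1,1)$. Proposition 5 gives

$$
\deg\Delta^\nu_{I,J}\le\binom{\mu}{k-1}d^k(d-1)^{\mu-k+1}.
$$

If $I\ne\emptyset$, then $\mu\le n-1$ and this bound is at most $D$.

Normalize the coefficient vectors to have norm one. After passing to a subsequence, $\Delta^\nu_{I,J}\to\Delta_{I,J}\ne0$ for all $(I,J)$. Factoring out the largest power of $v$, write

$$
\Delta_{I,J}(a,v)=v^{j_0}\big(\Pi_{I,J}(a)+v\,\Gamma_{I,J}(a,v)\big),\qquad \Pi_{I,J}\ne0. \tag{5}
$$

Then $\deg\Pi_{I,J}\le D$. This includes the case $I=\emptyset$, where $\Pi_{I,J}$ is a nonzero constant.

*Step 2: minima over boxes.* For a box $B=\prod_i[a_i^-,a_i^+]$ with $a_i^-<a_i^+$, let $v(B)=\min_B\Psi$. For $\varepsilon\in\{-,+\}^I$, let $a_I^\varepsilon=(a_i^{\varepsilon_i})_{i\in I}$. We claim that

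$$
\prod_{I,J,\varepsilon}\Delta_{I,J}\big(a_I^\varepsilon,v(B)\big)=0. \tag{6}
$$

The left side is continuous in the endpoints. We may therefore assume that no $a_I^\varepsilon$ lies in the projection of any $Y^\nu_{I,J}$ to $\mathbb C^I$, since this excludes only a null set of boxes.

Let $x^\nu$ minimize $\max_j\tilde P_j$ over $B$ for the parameters $(b^\nu,c^\nu)$, and let $v^\nu$ be the minimum. Let $I$ be the set of coordinates in which $x^\nu$ is at an endpoint, so that $x^\nu_I=a_I^\varepsilon$ for some $\varepsilon$. In the other $\mu$ coordinates, zero is a convex combination of the gradients of the active polynomials. By Carathéodory's theorem, at most $\mu+1$ of them are needed. Thus (4) holds for some $J$, and $\Delta^\nu_{I,J}(a_I^\varepsilon,v^\nu)=0$. One triple $(I,J,\varepsilon)$ occurs infinitely often, and $v^\nu\to v(B)$. This proves (6).

*Step 3: choice of the box.* Let $x\in\Omega\setminus Z$ and $\delta=\min\{1,\operatorname{dist}(x,Z)\}/(2\sqrt n)$. Consider the boxes with endpoints

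$$
a_i^\pm=x_i\pm\delta t_i^\pm,\qquad t\in[1/2,1]^{2n}.
$$

Each contains $x$ and misses $Z$, so $0<v(B)\le\Psi(x)$.

Regard $\Pi_{I,J}(a_I^\varepsilon)$ as a polynomial in $t$. Up to signs, its coefficients of highest degree are those of $\Pi_{I,J}$ multiplied by $\delta^{\deg\Pi_{I,J}}$. By equivalence of norms, its supremum norm on $[1/2,1]^{2n}$ is at least $c_1\delta^D$, with $c_1>0$ independent of $x$.

A product of a fixed number of polynomials of degree at most $D$, each with supremum norm one, is nonzero. By compactness, its supremum norm is at least a constant $c_2>0$. Where the modulus of the product is largest, every factor has modulus at least $c_2$. Hence we can choose $t$ so that

$$
|\Pi_{I,J}(a_I^\varepsilon)|\ge c_1c_2\delta^D\qquad\text{for all }I,J,\varepsilon .
$$

For this box, (5), (6), and $v(B)>0$ give a triple with

$$
c_1c_2\delta^D\le|\Pi_{I,J}(a_I^\varepsilon)|=v(B)\,|\Gamma_{I,J}(a_I^\varepsilon,v(B))|\le c_3\Psi(x).
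$$

The constant $c_3$ is independent of $x$ because the arguments of $\Gamma_{I,J}$ stay bounded. □

**Theorem 9.** *Suppose that the constraints of (MOPEC) are polynomial of degree at most $d$, where $d\ge2$. Then, for every locally Lipschitz $f$, (MOPEC) is calm with every order $\sigma\in(0,1/D(n,d)]$ at every local weak efficient solution.*

*Proof.* Let $\hat x$ be such a solution, let $x\in\Theta$ be near $\hat x$, and put $D=D(n,d)$. Choose a piece of $\Theta$ containing $x$ and a piece of $\operatorname{gph}Q$ containing a point nearest to $(x,-q(x))$. Form the list consisting of $g_i$, $\pm h_i$, the polynomials of the first piece, and the polynomials $P(\cdot,-q(\cdot))$ of the second.

The set $Z$ of this list is contained in $S$. Since polynomials are Lipschitz on bounded sets, $\Psi(x)\le C_1T(x)$. Only finitely many lists occur, so Lemma 8 gives

$$
\operatorname{dist}(x,S)\le C_2T(x)^{1/D}\qquad(x\in\Theta\text{ near }\hat x).
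$$

The function $\varphi=\xi(f(\cdot)-f(\hat x))$ is Lipschitz near $\hat x$, with some constant $L$, and it is nonnegative on $S$ near $\hat x$. Comparing $x$ with a nearest point of $S$ gives $\varphi(x)\ge-LC_2T(x)^{1/D}$. Since $T\le1$ near $\hat x$, we get $\kappa(\hat x)\le LC_2$ for $\sigma\le1/D$. Now apply Proposition 2(i). □

*Remark 10.* Consider the classical system (cf. [15])

$$
h(x)=(x_2-x_1^d,\ \dots,\ x_n-x_{n-1}^d,\ x_n^d)=0
$$

with $f(x)=-x_1e$ and no other constraints. At $x=(t,t^d,\dots,t^{d^{n-1}})$, $t>0$, we have $f=-te$ and $T=t^{d^n}$. So calmness at the origin fails for $\sigma>d^{-n}$. By (1), Theorem 9 has the optimal growth in $d$ for every fixed $n$. It is exactly optimal for $n\le2$ and for $(n,d)=(3,2)$, where $D(n,d)=d^n$.

We now pass to stationary points. A weak notion of stationarity makes the results below stronger.

**Definition 11.** A point $x\in\Theta$ is *stationary* for $\text{(MPP)}_\rho$ if, for some $\lambda\in\Lambda$, either

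$$
0\in\sum_i\lambda_i\partial_Cf_i(x)+\rho\,\partial_CR(x)+N_C(\Theta,x),
$$

or $x\in S$ and $0\in\sum_i\lambda_i\partial_Cf_i(x)+N_C(S,x)$.

The second alternative is included because $R$ need not be Lipschitz near feasible points.

For a definable problem, an *adapted partition* is a finite partition of $\Theta$ into definable $C^1$ manifolds, each contained in $S$ or disjoint from $S$, on which $f$ and $R$ are $C^1$. Given such a partition, a point $x$ of a member $X$ is *$\rho$-critical* if

$$
\nabla_X\big(\langle\lambda,f\rangle+\rho R\big)(x)=0\quad\text{for some }\lambda\in\Lambda. \tag{7}
$$

On $S$ this condition does not depend on $\rho$. We denote by $K$ the set of critical points in $S$.

**Lemma 12.** *Every local weak efficient solution of (MOPEC) or of $\text{(MPP)}_\rho$ is stationary for $\text{(MPP)}_\rho$. If (MOPEC) is definable, there is an adapted partition such that, for every $\rho>0$, each stationary point of $\text{(MPP)}_\rho$ is $\rho$-critical.*

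*Proof.* A solution $x\in S$ of either problem locally minimizes $\xi(f(\cdot)-f(x))$ on $S$. A solution $x\notin S$ of $\text{(MPP)}_\rho$ locally minimizes $\xi(f(\cdot)-f(x))+\rho R$ on $\Theta$, and $R$ is Lipschitz near $x$. In both cases, Clarke's Fermat, sum, and maximum rules [5] give stationarity.

For the second assertion, apply Proposition 4 to $f_1,\dots,f_p,R,\iota_\Theta,\iota_S$ and take a common refinement. Projecting either inclusion of Definition 11 on the tangent space gives (7). □

The next lemma contains the main argument. Put $\pi(y)=(y_1-y_p,\dots,y_{p-1}-y_p)$ and $u=\pi\circ f$. The kernel of $\pi$ is $\mathbb Re$. For $p=1$, the map $u$ takes values in $\mathbb R^0=\{0\}$.

**Lemma 13.** *Let (MOPEC) be definable, and fix an adapted partition.*

(i) *For each $a\in\mathbb R^{p-1}$, the map $f$ takes finitely many values on $K\cap u^{-1}(a)$.*

(ii) *There is a definable $A\subset\mathbb R^{p-1}$ with $\dim A\le p-2$ and the following property. If $\hat x\in S$, $u(\hat x)\notin A$, and $\kappa(\hat x)<\rho_0<\infty$, then $\hat x$ has a neighborhood $U$ such that every $x\in U$ which is $\rho$-critical for some $\rho\ge\rho_0$ satisfies $x\in K$ and $\kappa(x)<\rho_0$.*

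*Proof.* Let $x(t)$ be a $C^1$ curve in one member of the partition. Suppose that $u(x(t))$ is constant and that $x(t)$ is $\rho(t)$-critical. Then all the functions $f_i(x(t))$ have the same derivative. Since the weights in (7) sum to one,

$$
\frac{d}{dt}f_i(x(t))=-\rho(t)\frac{d}{dt}R(x(t)),\qquad i=1,\dots,p. \tag{8}
$$

(i) Split $K\cap u^{-1}(a)$ into finitely many connected $C^1$ manifolds, each inside one member of the partition. Since $R=0$ there, (8) shows that $f$ is constant on each of them.

(ii) Consider the definable sets

$$
\begin{aligned}
W^1&=\{(u(x),x,\tau):\ x\in\Theta\setminus S,\ \tau>0,\ x\text{ is }(1/\tau)\text{-critical}\},\\
W^2&=\{(u(x),x,\tau):\ x\in K,\ \tau\in\mathbb R,\ \tau\le\kappa(x)\}.
\end{aligned}
$$

Let $A$ be the union of the two sets given by Lemma 6 with $k=p-1$. Suppose that $a=u(\hat x)\notin A$, and fix $\rho_1$ with $\kappa(\hat x)<\rho_1<\rho_0$. If the assertion fails, one of the following two cases occurs.

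*Case 1: there are $\rho_j$-critical points $x_j\notin S$ with $x_j\to\hat x$ and $\rho_j\ge\rho_0$.* Then $(a,\hat x,\bar\tau)\in\operatorname{cl}W^1$ for some $\bar\tau\in[0,1/\rho_0]$. Since $a\notin A$, we have $(\hat x,\bar\tau)\in\operatorname{cl}(W^1_a)$. Choose a definable curve $(x(t),\tau(t))$ in $W^1_a$ converging to this point.

For small $t$, the curve $x(t)$ is $C^1$ and stays in one member of the partition, and $1/\tau(t)>\rho_1$. The function $R(x(t))$ is positive, monotone, and tends to zero as $t\downarrow0$, so its derivative is nonnegative. By (8), each function $f_i(x(t))+\rho_1R(x(t))$ is nonincreasing. Therefore

$$
f_i(x(t))+\rho_1R(x(t))\le f_i(\hat x),\qquad i=1,\dots,p.
$$

Since $R(x(t))>0$, this forces $\kappa(\hat x)\ge\rho_1$, a contradiction.

*Case 2: there are $x_j\in K$ with $x_j\to\hat x$ and $\kappa(x_j)\ge\rho_0$.* Then $(a,\hat x,\rho_0)\in\operatorname{cl}W^2$. Since $a\notin A$, there are $x_j'\in K\cap u^{-1}(a)$ with $x_j'\to\hat x$ and $\kappa(x_j')>\rho_1$. By (i) and continuity, $f(x_j')=f(\hat x)$ for large $j$.

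The inequality $\xi(f(\cdot)-f(\hat x))+\rho_1R\ge0$ holds on $\Theta$ in an open neighborhood of $\hat x$. For large $j$ this is also a neighborhood of $x_j'$. Hence $\kappa(x_j')\le\rho_1$, again a contradiction. □

Our first characterization of calmness is valid at every local weak efficient solution $\hat x$. It concerns the max-scalarized penalty function

$$
F_\rho(x)=\max_i\big(f_i(x)-f_i(\hat x)\big)+\rho R(x)+\iota_\Theta(x).
$$

**Theorem 14.** *Let (MOPEC) be definable, let $\sigma>0$, and let $\hat x$ be a local weak efficient solution. The following assertions are equivalent.*

(i) *(MOPEC) is calm with order $\sigma$ at $\hat x$.*

(ii) *There are $\rho_0,\eta>0$, a neighborhood $U$ of $\hat x$, and a continuous concave function $\psi$ on $[0,\eta)$, with $\psi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that for all $\rho\ge\rho_0$ and $x\in U\cap\Theta$:*

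- (a) *$F_\rho(x)\ge0$;*
- (b) *if $0\in\partial F_\rho(x)$, then $x\in S$, $F_\rho(x)=0$, and $x$ is a local weak efficient solution of (MOPEC);*
- (c) *if $0<F_\rho(x)<\eta$, then $\psi'(F_\rho(x))\operatorname{dist}(0,\partial F_\rho(x))\ge1$.*

*Under (i), every $\rho_0>\kappa(\hat x)$ can be used in (ii).*

*Proof.* By Proposition 2(i), (a) implies (i). Conversely, assume (i) and fix $\kappa(\hat x)<\rho_1<\rho_0$. Put $\varphi=\xi(f(\cdot)-f(\hat x))$. On a small open ball $U$ around $\hat x$,

$$
F_\rho(x)\ge(\rho_0-\rho_1)R(x)\qquad(x\in U\cap\Theta,\ \rho\ge\rho_0). \tag{9}
$$

This gives (a).

Take an adapted partition for the problem with the single objective $\varphi$ such that Proposition 4 holds for $\varphi$ and for $R+\iota_\Theta$. Since $\varphi$ is locally Lipschitz, $\partial F_\rho\subset\partial\varphi+\rho\,\partial(R+\iota_\Theta)$. Hence, for $x$ in a member $X$,

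$$
G(x,\rho):=\|\nabla_X(\varphi+\rho R)(x)\|\le\operatorname{dist}(0,\partial F_\rho(x)). \tag{10}
$$

Apply Lemma 13 to this scalar problem. Its exactness threshold at $\hat x$ is again $\kappa(\hat x)$, the set $A$ is empty, and $\varphi(K)$ is finite. After shrinking $U$, every $x\in U\cap\Theta$ with $G(x,\rho)=0$ for some $\rho\ge\rho_0$ therefore satisfies $x\in S$ and $\varphi(x)=0$. A point $x'\in S\cap U$ with $f(x')-f(x)\in-\operatorname{int}\mathbb R^p_+$ would have $\varphi(x')<0$, contrary to (a). This proves (b).

For (c), consider the definable function

$$
w(t)=\inf\{G(x,\rho):\ x\in U\cap\Theta,\ \rho\ge\rho_0,\ F_\rho(x)=t\}.
$$

The set in braces is either empty for all small $t>0$ or nonempty for all small $t>0$. In the first case, (c) is vacuous. In the second, choose a definable curve $(x(t),\rho(t))$ in $(U\cap\Theta)\times[\rho_0,\infty)$ with

$$
F_{\rho(t)}(x(t))=t,\qquad G(x(t),\rho(t))\le w(t)+t.
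$$

For small $t$, the curve is $C^1$, $x(t)$ stays in one member of the partition, and $\rho(t)$ is monotone. Differentiating the identity gives

$$
1-\rho'(t)R(x(t))\le(w(t)+t)\,\|x'(t)\|. \tag{11}
$$

If $\rho(t)$ is nonincreasing, the left side is at least 1. Otherwise $\rho(t)$ is bounded near zero, so $t\rho'(t)\to0$ by (3). Since (9) gives $R(x(t))\le t/(\rho_0-\rho_1)$, the left side of (11) then tends to 1. Also, $t\|x'(t)\|\to0$ by (3). In both cases,

$$
2\,\|x'(t)\|\,w(t)\ge1\qquad(0<t<\eta)
$$

for some $\eta>0$.

Shrink $\eta$ so that $\|x'\|$ is integrable on $(0,\eta)$ and is either nonincreasing or bounded by a constant $C$ there. Put $\psi(t)=2\int_0^t\|x'\|$ in the first case and $\psi(t)=2Ct$ in the second. Then (c) follows from (10). □

Property (a) is the exactness obtained in [8]. For a single $\rho$, an inequality of type (c) is known from [17]. Here $U$, $\eta$, and $\psi$ are the same for all $\rho\ge\rho_0$.

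We next treat the vector penalty problem itself, whose stationary points may have arbitrary weights $\lambda\in\Lambda$.

**Theorem 15.** *Let (MOPEC) be definable and let $\sigma>0$. There is a definable set $E\subset\mathbb R^p$ with $\dim E\le p-2$, hence empty for $p=1$ and finite for $p=2$, such that the following assertions are equivalent at every local weak efficient solution $\hat x$ with $f(\hat x)\notin E$.*

(i) *(MOPEC) is calm with order $\sigma$ at $\hat x$.*

(ii) *There are $\rho_0>0$ and a neighborhood $U$ of $\hat x$ such that, for every $\rho\ge\rho_0$, the following sets coincide in $U$:*

- (a) *the stationary points of $\text{(MPP)}_\rho$;*
- (b) *the local weak efficient solutions of $\text{(MPP)}_\rho$;*
- (c) *the local weak efficient solutions of (MOPEC).*

*Under (i), every $\rho_0>\kappa(\hat x)$ can be used, and $U$ can be chosen so that the local efficient solutions of the two problems also coincide in $U$. If $\hat x$ is strict, then (i) and (ii) are also equivalent to the following assertion.*

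(iii) *There are $\rho_0>0$ and a neighborhood $U$ of $\hat x$ such that $\text{(MPP)}_\rho$ has no stationary point in $U\setminus S$ for any $\rho\ge\rho_0$.*

*Proof.* Take the partition of Lemma 12 and the set $A$ of Lemma 13, and put $E=f(K)\cap\pi^{-1}(A)$. By Lemma 13(i), the map $\pi$ has finite fibers on $f(K)$. Hence $\dim E\le\dim A\le p-2$. By Lemma 12, $\hat x\in K$, so $f(\hat x)\notin E$ implies $u(\hat x)\notin A$.

(i)⇒(ii). Let $\rho_0>\kappa(\hat x)$, take $U$ from Lemma 13(ii), and let $\rho\ge\rho_0$. The sets (b) and (c) are contained in (a) by Lemma 12. If $x\in U$ belongs to (a), it is $\rho$-critical, so $x\in S$ and $\kappa(x)<\rho_0\le\rho$. Thus $x$ belongs to (b) and, being feasible, to (c).

Since $\kappa(x)<\rho$, we also have $\xi(f(x')-f(x))+\rho R(x')>0$ for all $x'\in\Theta\setminus S$ near $x$. No such $x'$ dominates $x$ in $\text{(MPP)}_\rho$. The two objectives agree on $S$, so $x$ is locally efficient for one problem exactly when it is for the other.

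(ii)⇒(i) follows from Proposition 2(i), and (ii)⇒(iii) is immediate.

(iii)⇒(i) for strict $\hat x$. Choose a closed ball $B$ around $\hat x$ such that $\varphi=\xi(f(\cdot)-f(\hat x))$ is positive on $(S\cap B)\setminus\{\hat x\}$. Suppose that $\kappa(\hat x)=\infty$, and let $x_j$ minimize $\varphi+jR$ on $\Theta\cap B$. The minimum is negative. Hence $x_j\notin S$, $\varphi(x_j)<0$, and $R(x_j)\to0$.

Every cluster point of $(x_j)$ lies in $S\cap B$ and satisfies $\varphi\le0$, so $x_j\to\hat x$. For large $j$, the point $x_j$ is interior to $B$ and is therefore a local weak efficient solution of $\text{(MPP)}_j$. By Lemma 12, this contradicts (iii). □

*Example 16.* In the following problems $\sigma=1$, and the only constraint is $h(x)=0$.

(i) *No error bound is needed, and $\rho_0>\kappa(\hat x)$ cannot be relaxed.* Let $f=x_1^2+x_2^2-3x_1x_2$ and $h=x_1x_2$. At $(t,t)$ we have $T=t^2$ and $\operatorname{dist}((t,t),S)=|t|$, so there is no error bound of order 1 at the origin. Nevertheless $\kappa(0)=1$, and both theorems apply. For $\rho=1$, all points $(t,t)$ with $t\ne0$ are infeasible minimizers of the penalty function.

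(ii) *The dimension $p-2$ is sharp.* Let $p\ge2$ and $n=p-1$, put $\Sigma=x_2+\dots+x_{p-1}$, and take

$$
f(x)=(x_1-\Sigma,\ -x_1-\Sigma,\ x_2,\dots,x_{p-1}),\qquad h(x)=x_1^2.
$$

For $|\theta|<1/2$, the positive weights $(\frac12+\theta,\frac12-\theta,1,\dots,1)$ turn the objective of $\text{(MPP)}_\rho$ into $2\theta x_1+(p-1)\rho x_1^2$. The choice $\theta=0$ shows that $\kappa=0$ on $S$. The other choices show that all points with $|x_1|<1/(2(p-1)\rho)$ are efficient for $\text{(MPP)}_\rho$. So $E$ must contain $f(S)$, which has dimension $p-2$. In such a degenerate problem every solution is exceptional for Theorem 15, while Theorem 14 still applies.

(iii) *Definability cannot be replaced by $C^\infty$ smoothness.* Let $n=p=1$, $f=0$, and $h(x)=\exp(-x^{-2})(2+\sin x^{-3})$, with $h(0)=0$. Then $S=\{0\}$ and $\kappa(0)=0$. The derivative $h'$ has the sign of $2x(2+\sin x^{-3})-3\cos x^{-3}$. Hence infeasible local minimizers of the penalty function accumulate at $0$ for every $\rho$.

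(iv) *Strictness is needed for (iii)⇒(i) in Theorem 15.* For $f=-x_2(1+x_1)$ and $h=x_2^2$, the origin is a solution with $\kappa(0)=\infty$. The partial derivative of the penalty function in $x_1$ is $-x_2$, so there is no infeasible stationary point.

For order 1, we can now strengthen the M-stationarity theorem of [8].

**Theorem 17.** *Let (MOPEC) be definable, let $\sigma=1$, and let $E$ be the set constructed in Theorem 15. Suppose that (MOPEC) is calm with order 1 at a local weak efficient solution $\hat x$ with $f(\hat x)\notin E$.*

(i) *For every $\rho_0>\kappa(\hat x)$, all local weak efficient solutions in some neighborhood of $\hat x$ are M-stationary, with multipliers satisfying $\|(\beta,\gamma,x^*,y^*)\|_\infty\le\rho_0$.*

(ii) *Let $(x_j,\lambda^j,\rho_j)\in(\Theta\setminus S)\times\Lambda\times(0,\infty)$ satisfy (2), and let $x_j\to\hat x$. Then $\limsup_j\rho_j\le\kappa(\hat x)$, and every cluster point of $(\lambda^j,\rho_j)$ satisfies (2) at $\hat x$.*

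*Conversely, if $\hat x$ is a strict local efficient solution and every sequence $(\rho_j)$ as in (ii) is bounded, then (MOPEC) is calm with order 1 at $\hat x$.*

*Proof.* By Theorem 15, the solutions in (i) are local weak efficient solutions of $\text{(MPP)}_{\rho_0}$. Thus (i) follows from Proposition 2(ii) and (iii).

In (ii), the point $x_j$ is infeasible and stationary for $\text{(MPP)}_{\rho_j}$. For each $\rho_0>\kappa(\hat x)$, Theorem 15 gives $\rho_j<\rho_0$ for large $j$. Suppose that $(\lambda^j,\rho_j)\to(\lambda,\rho)$ along a subsequence. By the sum rule, every element of $\partial\langle\lambda^j,f\rangle(x_j)$ is within $O(\|\lambda^j-\lambda\|)$ of $\partial\langle\lambda,f\rangle(x_j)$. The first two terms of (2) are bounded, and the limiting subdifferentials and normal cone involved have closed graphs. So (2) passes to the limit.

For the converse, suppose that calmness fails. The last part of the proof of Theorem 15 gives infeasible local weak efficient solutions $x_j\to\hat x$ of $\text{(MPP)}_j$. They satisfy (2) with $\rho_j=j$, which is unbounded. □

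For example, at an infeasible point the limiting stationarity condition for the quadratic penalty $f+c_jT^2e$ is (2) with $\rho_j=2c_jT(x_j)$. Under the hypotheses of Theorem 17, any such points converging to $\hat x$ therefore satisfy $T(x_j)\le(\kappa(\hat x)+o(1))/(2c_j)$, whether or not they are minimizers.

Theorem 9 supplies the calmness required in Theorems 14 and 15, which gives the following corollary.

**Corollary 18.** *Let $f$ be definable, let the constraints be polynomial of degree at most $d$ with $d\ge2$, and let $0<\sigma\le1/D(n,d)$. Then assertion (ii) of Theorem 14 holds at every local weak efficient solution $\hat x$. Assertion (ii) of Theorem 15 holds whenever, in addition, $f(\hat x)\notin E$.*

*Remark 19.* The problem $\text{(MPP)}_\rho$ is the second of the two penalty problems in [8]. Apart from Proposition 2(i), the proofs of Theorems 14 and 15 use only definability, closedness of $\Theta$, and local Lipschitz continuity of $f$ and of the nonnegative residual $T$. They therefore apply also to the first penalty problem of [8], whose exactness is equivalent to calmness by [8, Theorem 13]. For that problem, replace $\Theta$ by $\{(x,y,z):x\in\Theta,\ z\in q(x)+Q(x+y)\}$ and $T$ by $\|g_+(x)\|_1+\|h(x)\|_1+\|(y,z)\|_1$.

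## 4. Applications

We specialize the results to the two models considered in [8, Section 4].

### 4.1. Applications to (MOPCC)

In (MOPCC), the equilibrium constraint is

$$
G(x)\in\mathbb R^l_+,\qquad H(x)\in\mathbb R^l_+,\qquad \langle G(x),H(x)\rangle=0,
$$

with $G,H$ continuously differentiable. This is (MOPEC) with $q=(G_1,H_1,\dots,G_l,H_l)$ and $Q\equiv C^l$, where $C\subset\mathbb R^2$ is the union of the two nonpositive half-axes. With $t_-=\max\{-t,0\}$, the residual is

$$
T=\|g_+\|_1+\|h\|_1+\sum_{i=1}^l\min\{|G_i|+(H_i)_-,\ |H_i|+(G_i)_-\}.
$$

**Corollary 20.** *If the data of (MOPCC) are definable, Theorems 14, 15, and 17 apply with this residual. If $g,h,G,H$ are polynomial of degree at most $d$ with $d\ge2$ and $\Theta$ is a polyhedron, then (MOPCC) is calm with order $1/D(n,d)$ at every local weak efficient solution, for every locally Lipschitz $f$.*

*Proof.* The set $\operatorname{gph}Q=\mathbb R^n\times C^l$ is a finite union of polyhedra. It is therefore closed and definable. In the polynomial case Definition 7 is satisfied, and Theorem 9 applies. □

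The order does not depend on the number $l$ of complementarity pairs, and the degree of the product $\langle G,H\rangle$ does not enter.

### 4.2. Applications to (MOPWVVI)

Let $\Theta$ be closed and convex, and let $F_1,\dots,F_m:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. In (MOPWVVI), the equilibrium constraint requires $x\in\Theta$ and

$$
\big(\langle F_i(x),x'-x\rangle\big)_{i=1}^m\notin-\operatorname{int}\mathbb R^m_+\qquad\text{for all }x'\in\Theta.
$$

By convex separation, this holds exactly when

$$
0\in\sum_{i=1}^m\zeta_iF_i(x)+N(\Theta,x) \tag{12}
$$

for some $\zeta$ in the unit simplex of $\mathbb R^m$. Following [8], fix a local weak efficient solution $\hat x$ and a vector $\zeta$ satisfying (12) at $\hat x$. Let $\text{(MOPEC)}_\zeta$ be the problem with $q=\sum_i\zeta_iF_i$ and $Q=N(\Theta,\cdot)$.

**Corollary 21.** *If the data of (MOPWVVI) are definable, Theorems 14, 15, and 17 apply to $\text{(MOPEC)}_\zeta$. If $g,h,F_1,\dots,F_m$ are polynomial of degree at most $d$ with $d\ge2$ and $\Theta$ is a polyhedron, then $\text{(MOPEC)}_\zeta$ is calm with order $1/D(n,d)$ at $\hat x$, for every locally Lipschitz $f$.*

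*Proof.* The feasible set of $\text{(MOPEC)}_\zeta$ contains $\hat x$ and lies in that of (MOPWVVI). So $\hat x$ is a local weak efficient solution of $\text{(MOPEC)}_\zeta$. The graph of $N(\Theta,\cdot)$ is closed, and it is definable when $\Theta$ is. When $\Theta$ is a polyhedron, this graph is a finite union of polyhedra, and Theorem 9 applies. □
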